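# Tight Price of Anarchy Bounds and Hardness for Markov Equilibria in Smooth Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhang and Doan (2022) call a Markov game $(\alpha,\beta)$-smooth if Roughgarden's inequality holds for all pairs of stationary product policies. They show that stationary Nash policies then have price of anarchy (POA) at least $\alpha/(1+\beta)$. We determine how far this extends to other Markov equilibria, for nonnegative rewards and $\beta\ge0$. First, the worst-case POA of Markov coarse correlated equilibria (CCEs), over any number of agents, is exactly $0$ if $\alpha<1+\beta$ and exactly $\alpha/(1+\alpha)$ if $\alpha=1+\beta$. These values are approached in Markov potential games, by periodic Nash policies at every discount factor and by stationary correlated equilibria at discount factors near one. Second, without a potential, bad equilibria cannot be avoided efficiently. For every fixed rational discount factor and $\delta\in(0,1/2)$, it is PPAD-hard to find a Markov CCE with inverse-polynomial error and POA at least $\delta$ in turn-based $(1-\delta,0)$-smooth games with $O(\delta^{-2})$ agents. This holds even when the policy may be nonstationary, in which case finding some equilibrium takes polynomial time.

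## 1 Introduction

Smoothness is the standard tool for bounding the welfare lost to selfish behavior. Much of its value comes from the extension theorem (Roughgarden, 2015): in a smooth normal-form game, the bound for Nash equilibria also holds for all coarse correlated equilibria (CCEs). Efficient learning dynamics therefore reach an approximate equilibrium with the promised welfare, even where Nash equilibria are hard to find.

Chen et al. (2022) defined smoothness for discounted Markov games and proved the price of anarchy (POA) bound $\alpha/(1+\beta)$ for stationary Nash policies. For Markov potential games (MPGs), they also bounded the welfare along maximum-gain best-response dynamics, which end at a near-Nash policy. They left POA bounds for other dynamics as future work. Outside MPGs, stationary equilibria are PPAD-hard, but nonstationary Markov CCEs can be computed and learned efficiently (Daskalakis et al., 2022). An extension theorem for Markov CCEs would thus carry the guarantee to all smooth Markov games.

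In Section 3, we compute the best bound that such a theorem can give with nonnegative rewards. It is zero whenever $\alpha/(1+\beta)<1$, even in MPGs. When $\alpha/(1+\beta)=1$, it is $\alpha/(1+\alpha)$.

An algorithm might still select a good equilibrium, since one always exists. In Section 4, we rule this out unless PPAD has polynomial-time algorithms. In our games every stationary Nash policy has POA at least $1-\delta$. An optimal policy is easy to find, and so is an approximate Markov Nash policy. Yet finding a Markov CCE with inverse-polynomial error and POA at least $\delta$ is PPAD-hard. So equilibrium and welfare can be obtained together efficiently if the game has one state or has a potential, but smoothness alone does not suffice for Markov policies.

The main idea is that an action can change *when* a state is reached without changing its discounted weight. Stationary policies cannot see this, so smoothness does not constrain it. A time-dependent policy can read from the time who did what.

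### 1.1 Related work

**POA bounds in Markov games.** Radanovic et al. (2019) used a smoothness condition for two cooperating agents. Zhang et al. (2023) bounded the POA of Nash policies under stagewise smoothness and decoupled dynamics. They also gave a game with POA $7/16$ whose stage games have POA at least $1/2$. D'Andrea and Light (2026) proved a smoothness bound for a different equilibrium notion, measured against the best stage welfare at the visited states. We know of no earlier determination of the POA of Markov CCEs under the definition of Chen et al.

**Complexity of equilibria in Markov games.** Daskalakis et al. (2022) and Jin et al. (2022) proved that stationary equilibria of turn-based games are PPAD-hard, and noted that dropping stationarity makes the problem easy. We show that hardness returns under a welfare requirement far weaker than what every stationary equilibrium provides. Foster et al. (2023) and Anagnostides et al. (2026) proved hardness for other forms of correlation. Barman and Ligett (2015) proved NP-hardness of improving on the worst CCE in succinct normal-form games. Our games are explicit, have constantly many agents, and always have a good equilibrium.

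**Techniques.** Our periodic equilibria use the Nash threats of Friedman (1971) and the terminal rewards of Benoît and Krishna (1985). Simulating gates by turn-based states follows Daskalakis et al. (2022) and Jin et al. (2022). We also use the quadratic scoring rule (Brier, 1950) and pairwise independent hashing (Carter and Wegman, 1979).

## 2 Preliminaries

**Markov game.** A Markov game has $N$ agents, a finite state space $\mathcal S$, a finite joint action space $\mathcal A$, rewards $r^i(s,a)\ge0$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu$. It is *turn-based* if only one agent's action matters at each state.

A *Markov policy* $\sigma$ draws the joint action at time $t$ from $\sigma_t(s)\in\Delta(\mathcal A)$. We reserve $\pi$ for *stationary product* policies. Agent $i$'s value and action value at time $t$ are $V^i_\sigma(s,t)$ and $Q^i_\sigma(s,t,a)$, and we omit $t$ when it is zero. The welfare is $V_\sigma=\sum_iV^i_\sigma$. We assume $V_*:=\max_\pi V_\pi(\mu)>0$. The *POA* of $\sigma$ is $V_\sigma(\mu)/V_*$.

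**Smoothness and potential.** We use the definitions of Chen et al. (2022).

**Definition 2.1** (Smooth Markov game). For $\alpha>0$ and $\beta\ge0$, a game is *$(\alpha,\beta)$-smooth* if, for all $s$, $\pi$ and $\bar\pi$,
$$\sum_iV^i_{\bar\pi^i,\pi^{-i}}(s)\ \ge\ \alpha V_{\bar\pi}(s)-\beta V_\pi(s).\tag{1}$$

Taking $\bar\pi=\pi$ shows that $\alpha\le1+\beta$. A game is an *MPG* if some function $\phi(s,a)$ has discounted value $\Phi$ satisfying $V^i_{\bar\pi^i,\pi^{-i}}(s)-V^i_\pi(s)=\Phi_{\bar\pi^i,\pi^{-i}}(s)-\Phi_\pi(s)$ for all $i,s,\pi,\bar\pi^i$.

**Equilibria.** Our broadest solution concept is the following.

**Definition 2.2** ($\epsilon$-Markov CCE). A Markov policy $\sigma$ is an *$\epsilon$-Markov CCE* if no agent $i$ can raise its value at $\mu$ by more than $\epsilon$ by playing an independent Markov policy against $\sigma^{-i}$. We omit $\epsilon$ when it is zero.

A *Markov Nash policy* is a Markov CCE with product distributions. A *stationary correlated equilibrium* is a stationary $\sigma$ from which no agent gains by deviating, even after seeing its recommended actions. It is also a Markov CCE.

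**Moves.** We describe transitions by *moves* $(s',\tau,w)$, with duration $\tau\ge1$ and weight $w\ge0$. With probability $w/\gamma^\tau$, play enters a private path of $\tau-1$ reward-free states that leads to $s'$. Leftover probability goes to a reward-free absorbing state. The moves out of $(s,a)$ are feasible if $\sum w/\gamma^\tau\le1$, and then
$$Q^i_\sigma(s,t,a)=r^i(s,a)+\sum_{(s',\tau,w)}w\,V^i_\sigma(s',t+\tau).\tag{2}$$
For stationary policies the durations drop out of (2). Their values at a path state are proportional to those at its endpoint, so smoothness and the potential identity need no separate check there.

## 3 The exact price of anarchy of Markov equilibria in smooth Markov (potential) games

Define
$$\mathcal R(\alpha,\beta)=\begin{cases}0&\text{if }\alpha<1+\beta,\\ \alpha/(1+\alpha)&\text{if }\alpha=1+\beta.\end{cases}$$

**Theorem 3.1** (Exact POA). Let $\beta\ge0$, $0<\alpha\le1+\beta$ and $\delta>0$.

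1. In every $(\alpha,\beta)$-smooth Markov game, every Markov CCE has POA at least $\mathcal R(\alpha,\beta)$.
2. For every $\gamma\in(0,1)$, some $(\alpha,\beta)$-smooth MPG has a deterministic, periodic Markov Nash policy with POA at most $\mathcal R(\alpha,\beta)+\delta$.
3. For every $\gamma$ close enough to one, some $(\alpha,\beta)$-smooth MPG has a stationary correlated equilibrium with POA at most $\mathcal R(\alpha,\beta)+\delta$.

The number of agents in parts 2 and 3 depends on $\alpha,\beta,\delta$. The policies there are equilibria from every state and time, so by continuity $\mu$ can be taken to have full support.

### 3.1 POA bound when $\alpha=1+\beta$

*Proof of Theorem 3.1, part 1.* Only the case $\alpha=1+\beta$ needs proof. Evaluate all values at $\mu$. Inequality (1) becomes
$$\sum_i\big(V^i_{\bar\pi^i,\pi^{-i}}-V^i_\pi\big)\ge\alpha(V_{\bar\pi}-V_\pi).$$
If $\pi$ and $\bar\pi$ differ in one agent only, exchanging them reverses the inequality. Hence
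$$V^i_{\bar\pi^i,\pi^{-i}}-V^i_\pi=\alpha\big(V_{\bar\pi^i,\pi^{-i}}-V_\pi\big).\tag{3}$$
Now let two agents change their policies from $x,y$ to $\bar x,\bar y$. The two displays give $V_{\bar x,y}+V_{x,\bar y}\ge V_{\bar x,\bar y}+V_{x,y}$, and exchanging $y$ with $\bar y$ gives equality. So welfare is additive: $V_\pi=\sum_if^i(\pi^i)$ for some functions $f^i$.

Let $\pi_+$ maximize welfare and $\pi_-$ minimize it. By (3) and nonnegativity, for every $\pi^{-i}$,
$$V^i_{\pi^i_+,\pi^{-i}}\ge\alpha\big(f^i(\pi^i_+)-f^i(\pi^i_-)\big).$$
With $\pi_+^i$ fixed, the other agents jointly control a Markov decision process. Its minimum is attained by a deterministic stationary policy, so the bound holds against every policy of theirs. Summing over $i$, a Markov CCE $\sigma$ satisfies $V_\sigma\ge\alpha(V_*-V_{\pi_-})$. Also $V_\sigma\ge V_{\pi_-}$, and therefore $(1+\alpha)V_\sigma\ge\alpha V_*$. ∎

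### 3.2 Refereed games

Our examples start from normal-form games in which any one agent can be punished, but only one at a time.

**Definition 3.2** (Refereed game). There are $n\ge2$ symmetric *workers*, each of whom idles ($a^i=0$) or works ($a^i=1$). A *referee* picks $j\in\{0,\dots,n\}$, which *names* worker $j$, or nobody if $j=0$. There may also be a passive agent with one action. The payoffs $g^i\ge0$ satisfy the following for some $\underline g\ge0$ and $\underline a\in\{0,1\}$.

- **(a)** Whatever the others do, working is a best response for an unnamed worker. For a named worker, $\underline a$ is a best response and yields $\underline g$.
- **(b)** An unnamed worker gets more than $\underline g$ if it works, or if at most one worker works.
- **(c)** The referee gets its largest payoff whenever $j=0$ or $a^j=\underline a$.

Write $g=\sum_ig^i$. The *ratio* $\rho$ is the largest value of $g$ when at most one worker works, divided by $\max g$.

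**Lemma 3.3** (Smooth refereed games, proof in Appendix A). For every $\delta>0$ there is an $(\alpha,\beta)$-smooth refereed potential game with $\rho\le\mathcal R(\alpha,\beta)+\delta$.

### 3.3 Punishment through time and through correlation

Fix an $(\alpha,\beta)$-smooth refereed potential game with ratio $\rho$. In Lemma 3.4, a worker who starts working shifts the time by its own index and is named from then on. In Lemma 3.5, it causes the correlated signal to be redrawn, and the new signal may name it.

**Lemma 3.4** (Periodic embedding, proof in Appendix B.1). For all $\gamma\in(0,1)$ and $\delta>0$, some $(\alpha,\beta)$-smooth MPG has a deterministic Markov Nash policy of period $n+1$ with POA at most $\rho+\delta$.

**Lemma 3.5** (Stationary embedding, proof in Appendix B.2). For all $\gamma$ close enough to one, some $(\alpha,\beta)$-smooth MPG with two states has a stationary correlated equilibrium with POA at most $\rho$.

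With Lemma 3.3, these prove parts 2 and 3 of Theorem 3.1.

## 4 Hardness of attaining the price of anarchy bound in smooth Markov games

A nonstationary policy may be output in any form from which $\sigma_t(s)$ is computable in polynomial time. Our reduction reads only constantly many time steps.

**Theorem 4.1** (Hardness of good Markov equilibria). Fix a rational $\gamma\in(0,1)$ and $\delta\in(0,1/2)$. There are constants $N=O(\delta^{-2})$ and $c$ for which the following problem is PPAD-hard. Given an explicit, turn-based, $(1-\delta,0)$-smooth Markov game with $N$ agents, discount factor $\gamma$ and rewards in $[0,1]$, find an $|\mathcal S|^{-c}$-Markov CCE with POA at least $\delta$. This holds even if every policy visits every state with positive probability and $V_*$ is at least a positive constant.

The games in Theorem 4.1 are also $(1-\delta,\beta)$-smooth for every $\beta\ge0$. The complexity class is the right one: stationary $\epsilon$-Nash policies can be found in PPAD (Deng et al., 2021), and by (1) they have welfare at least $(1-\delta)V_*-N\epsilon$.

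Lemma 3.4 merely allows the referee to use the time. For hardness we must force it to, although rewards and transitions are stationary. We build a clock that can be stopped only by solving a PPAD-hard problem, and we pay the referee for reading it.

### 4.1 A clock that is hard to stop

A *threshold game* is a directed graph on $\{1,\dots,d\}$ with a rational threshold $\vartheta\in(0,1)$. Put $F_v(z)=\vartheta-\sum_{v'\to v}z_{v'}$. A point $z\in[0,1]^d$ is an *$\epsilon_0$-equilibrium* if, for all $v$, $F_v(z)>\epsilon_0$ implies $z_v\ge1-\epsilon_0$, and $F_v(z)<-\epsilon_0$ implies $z_v\le\epsilon_0$.

**Theorem 4.2** (Papadimitriou and Peng, 2021, Theorem 4.7). For some constant $\epsilon_0>0$, finding an $\epsilon_0$-equilibrium of a threshold game is PPAD-hard.

By decreasing them, we may assume that $1/\epsilon_0$ and $1/\delta$ are integers. The following constants depend only on $\delta$:
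$$b=\frac\delta{12},\quad n=\frac4{\delta b},\quad L=\frac{2n}{b^2},\quad M=(n+1)^L,\quad q=\frac{12M}{b^2},\quad T=\frac qb,$$
$$H=L+M,\qquad t_*=2(T+M+H),\qquad I=\{k\in\mathbb Z:-M<k<T+M\}.$$

A *network* is a set of $G$ gates. Gate $h$ has an affine form $A_h(y)=c_{h0}+\sum_{h'}c_{hh'}y_{h'}$ with $|c_{h0}|+\sum_{h'}|c_{hh'}|\le1$, and an efficiently computable $\Lambda$-Lipschitz function $\psi_h:[-1,1]\to[0,1]$. A *$\zeta$-run* is a sequence $y(1),\dots,y(t_*)\in[0,1]^G$ such that
$$\big|y_h(t)-\psi_h\big(A_h(y(t+1))\big)\big|\le\zeta\qquad\text{for all $h$ and }1\le t<t_*.$$

**Lemma 4.3** (Clock, proof in Appendix C). From a threshold game one can compute in polynomial time a network, a number $\zeta>0$, and a set $\Omega$ of *marker* gates that are inputs to no gate. Here $\Lambda$ and $1/\zeta$ are polynomial in $d$. Every $\zeta$-run satisfies at least one of the following.

- **(A)** The values of $d$ designated gates at time $t_*$ form an $\epsilon_0$-equilibrium.
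- **(B)** At least a $1-3b$ fraction of the markers are good.

A marker $\omega$ is *good* if there is a set $K\subseteq I$ such that:

- $y_\omega(2(k+H))$ is at least $5/6$ for $k\in K$ and at most $1/6$ for $k\in I\setminus K$;
- $K$ meets $\{0,\dots,T-1\}$;
- distinct elements of $K$ differ by at least $M$.

### 4.2 A smooth game that reads the clock

The agents are $n$ workers, a referee, two *reporters* indexed by $e\in\{0,1\}$, and a passive agent. We first define a *core game* with discount factor $(1-\xi)\gamma$. The constant $\xi\le1/2$ and a number $\kappa=1/\mathrm{poly}(d)$ are fixed in Appendix D.2. We always take $1/\kappa$ integral and $4G\kappa\le\min(\gamma,\delta)/2$.

**Gate states.** At state $(h,e)$, reporter $e$ picks $x\in\kappa\mathbb Z\cap[-1,1]$ and receives $\kappa(3+2xc_{h0}-x^2)$. The amount $\psi_h(x)$ is paid to the referee if $h\in\Omega$, and to reporter $1-e$ otherwise. The passive agent receives $4/\delta$. For every $h'\notin\Omega$ there is a move $\big((h',1-e),\,1,\,2\kappa(1+xc_{hh'})\big)$.

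**Main states.** Put $w=(\gamma/2)^{t_*}/2$ and $\chi_m=4^{-m}w\delta^2b/32$. For $0\le\ell<M$, let $J(\ell)$ be the least significant nonzero digit of $\ell$ in base $n+1$, with $J(0)=0$. For each $\omega\in\Omega$ and $1\le m\le L$ we have the following states.

- At the *start* $s_\omega$, the referee picks a wait $u\in\{0,\dots,T-1\}$. The moves are $(s_{\omega,1},\,2+2u,\,w)$ and the *check* $\big((\omega,0),\,2(u+H),\,\chi_0\big)$.
- At the *hub* $s_{\omega,m}$, the referee picks a guess $\ell'\in\{0,\dots,M-1\}$, which names worker $J(\ell')$. For each $i\in\{1,\dots,n\}$ there is a move $(s_{\omega,m,i},\,1,\,w/n)$, redirected to $s_{\omega,m,0}$ if $i$ is named. There is also the check $\big((\omega,0),\,2(H-m-\ell'),\,\chi_m\big)$.
- At $s_{\omega,m,i}$ with $i\ge1$, worker $i$ picks $a\in\{0,1\}$ and receives $w^{-2m}(b+a)$. At $s_{\omega,m,0}$ there is no reward and $a=0$. If $m<L$, there is one move, $\big(s_{\omega,m+1},\,1+2ai(n+1)^{m-1},\,w\big)$.

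All durations lie in $[1,t_*]$, and the weights out of a main state sum to at most $2w$. So all moves are feasible. We pad action sets with duplicates and let $\mu$ be uniform on the starts.

**Restarts.** The final game has discount factor $\gamma$. At each step it jumps to a uniformly random state with probability $\xi$, and otherwise follows the core game.

The referee waits until it is aligned with a tick of the marker. Work then delays play by an amount whose digits list who worked, and the referee earns most by guessing this delay.

**Lemma 4.4** (Smoothness, proof in Appendix D.1). The final game is $(1-\delta,0)$-smooth, and $V_*\ge L$.

**Lemma 4.5** (Equilibria read the clock, proof in Appendix D.2). For some $\epsilon=1/\mathrm{poly}(d)$, every $\epsilon$-Markov CCE $\sigma$ of the final game yields a $\zeta$-run in polynomial time. If this run satisfies (B), then $\sigma$ has POA at most $10b$.

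*Proof of Theorem 4.1.* The game has $n+4$ agents and polynomial size, and restarts reach every state. Its rewards are bounded by a constant, by which we divide them. Since $|\mathcal S|\ge2d$, a large enough $c$ gives the accuracy that Lemma 4.5 requires. If $\sigma$ has POA at least $\delta>10b$, its run violates (B). By Lemma 4.3 it satisfies (A), which solves the threshold game. ∎

Since (A) can be tested, it is equally hard to produce polynomially many iterates of which just one is such an equilibrium.

## 5 Conclusion and discussion

We determined the worst-case POA of Markov equilibria in smooth Markov games (Section 3). We also showed that finding one with any fixed fraction of the optimal welfare is PPAD-hard at inverse-polynomial accuracy (Section 4).

Both results need states that can be reached at different times. Suppose each state, apart from a reward-free absorbing one, can be reached at only one time. Sampling one joint action per state then turns a Markov CCE into a lottery over stationary policies, and averaging (1) recovers the bound $\alpha/(1+\beta)$.

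**Future work.** (i) Our stationary correlated equilibria need $\gamma$ near one, and their worst-case POA at a fixed $\gamma$ is not determined here. (ii) Theorem 4.1 does not cover history-dependent equilibria or constant accuracy. (iii) Our examples use more agents as $\delta$ decreases, and we do not know the exact bound for a given number of agents.

## A Proof of Lemma 3.3

In a normal-form game it suffices to check (1) on pure profiles $a,\bar a$, because the mixed case follows by taking expectations.

**Case $\alpha<1+\beta$.** Put $\nu=\beta/(1+\beta)$. Choose $B>1$ with $(1+\beta)(B-1)\ge\alpha(B+2)$, and let $n\ge B+1$. Let $k$ be the number of unnamed workers who work, and put $\phi=\sum_{l=1}^kl^{-\nu}$. The payoffs are as follows.

- A named worker gets $0$.
- An unnamed worker gets $B/(n-1)$, plus $k^{-\nu}$ if it works.
- The referee gets $1+\phi-\phi_0\in[0,1]$, where $\phi_0$ is the value of $\phi$ with the same worker actions and $j=0$.

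Each agent's payoff differs from $\phi$ by a term that its own action does not affect. So $\phi$ is a potential. Conditions (a)–(c) hold with $\underline g=0$ and $\underline a=0$. Moreover,
$$B+k^{1-\nu}\le g\le B+2+k^{1-\nu}.$$

Let $a,\bar a$ have counts $k,\bar k$. At least $\bar k-1$ workers work in $\bar a$ and are unnamed in $a$. Hence
$$\sum_ig^i(\bar a^i,a^{-i})\ge B-1+\bar k(k+1)^{-\nu},\qquad g(a)\ge B-1+(k+1)^{1-\nu}.$$
The AM–GM inequality with weights $1-\nu$ and $\nu$ gives $\bar k(k+1)^{-\nu}+\beta(k+1)^{1-\nu}\ge(1+\beta)\bar k^{1-\nu}$. Therefore
$$\sum_ig^i(\bar a^i,a^{-i})+\beta g(a)\ge(1+\beta)\big(B-1+\bar k^{1-\nu}\big)\ge\alpha g(\bar a).$$
Finally, $\rho\le(B+3)/n^{1-\nu}\to0$ as $n\to\infty$.

**Case $\alpha=1+\beta$.** Now let $k$ count all workers who work, and put $C=\alpha n/(n-1)$. Worker $i$ gets $\alpha a^i$ plus a bonus $C-\beta(k-a^i)/(n-1)>0$. If it is named, its bonus goes to the passive agent instead. The referee gets $0$.

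Then $g=k+nC$, and $\alpha k$ is a potential. Also
$$\sum_ig^i(\bar a^i,a^{-i})=g(a)+\alpha(\bar k-k)=\alpha g(\bar a)-\beta g(a).$$
Conditions (a)–(c) hold with $\underline g=\alpha$ and $\underline a=1$, because the bonus is at least $\alpha+1/(n-1)$ when $k\le1$. Finally, $\rho=(1+nC)/(n+nC)\to\alpha/(1+\alpha)$. ∎

## B Proofs for Section 3.3

Write $g_{\max}=\max g$. By discounting, it suffices to exclude one-step deviations.

### B.1 Proof of Lemma 3.4

When everybody works and nobody is named, each worker gets $\underline g+\Delta$ for some $\Delta>0$, by (b). Take states $s_1,\dots,s_L$, with $L$ large, and start at $s_1$. Put $w=\gamma^{2n+1}$, $C_m=1$ for $m<L$, and $C_L=g_{\max}/\Delta$.

At $s_m$ the agents play the refereed game with rewards $w^{1-m}C_mg^i(a)$. For $m<L$ there is one move, $(s_{m+1},\,n+1+\ell(a),\,w)$. Here $\ell(a)=i$ if nobody is named and $i$ is the only worker who works, and $\ell(a)=0$ otherwise. By (2),
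$$V^i_\pi(s_m)=w^{1-m}\sum_{m'\ge m}C_{m'}\,g^i(\pi(s_{m'})).$$
So the game is an $(\alpha,\beta)$-smooth MPG.

Define $\sigma_t$ by $j=t\bmod(n+1)$.

- If $j\ge1$, the referee names $j$, worker $j$ plays $\underline a$, and the others work.
- If $j=0$, nobody is named. All workers idle at $s_m$ for $m<L$, and all work at $s_L$.

Following $\sigma$ keeps $j$ the same from one stage to the next. By (c), the referee always gets its largest payoff. If $j\ge1$ or $m=L$, no worker can affect the continuation, and each plays a best response by (a).

If $j=0$ and $m<L$, a worker who works gains at most $g_{\max}$, in units of $w^{1-m}$. It is then named at every later stage. By (b) it loses at each of them, and it loses $C_L\Delta=g_{\max}$ at the last. So $\sigma$ is an equilibrium. Its POA is at most $\rho+C_L/(L-1)$. ∎

### B.2 Proof of Lemma 3.5

There is one state $s$ besides the absorbing one. Each worker can idle *fast*, idle *slowly*, or work *slowly*. For a small $\theta>0$, let $D(a)$ be $\theta$ raised to the number of slow workers. The rewards are $D(a)g^i(a)$, and there is one move, $(s,1,1-D(a))$. It is feasible when $\gamma\ge1-\theta^n$.

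A stationary policy has values $\mathbb E[Dg^i]/\mathbb E[D]$. Since $D$ is a product over agents, $V^i_\pi(s)=g^i(\tilde\pi)$, where $\tilde\pi$ is a product distribution and $\tilde\pi^i$ depends only on $\pi^i$. So the game is $(\alpha,\beta)$-smooth, it has potential $D\phi$, and $V_*=g_{\max}$.

Let $\sigma$ draw $j$ uniformly from $\{1,\dots,n\}$. The referee names $j$, worker $j$ plays $\underline a$ slowly, and the others idle fast. The POA is at most $\rho$. By symmetry and (b), the unnamed workers have a common payoff $\bar g>\underline g$ in these profiles. So each worker has value $v=\bar g-(\bar g-\underline g)/n$, and a joint action $a$ has advantage $D(a)(g^i(a)-v)$ for worker $i$.

We check deviations even for an agent who sees $j$.

- The named worker has advantage $\theta(\underline g-v)<0$. Any other action has $D\ge\theta$ and $g^i\le\underline g$, so it is no better.
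- An unnamed worker has advantage $\theta(\bar g-v)>0$. A slow action gives at most $\theta^2g_{\max}$, which is smaller for small $\theta$.
- The referee cannot affect $D$ and gets its largest payoff. ∎

## C Proof of Lemma 4.3

The network has three layers. We give the function that each gate computes. Rescaling its affine form to the required norm, and clipping its output to $[0,1]$, leaves a polynomial Lipschitz constant.

Put $\eta=\epsilon_0/(4d^2t_*)$ and $R=\lceil4/(\eta\epsilon_0)\rceil$. Take a polynomially bounded prime $p>\max(R,\,q,\,2d|I|^2/b)$, and put
$$\zeta=\min\Big(\frac{\eta\epsilon_0}4,\ \frac1{6(dpR+1)}\Big).$$

**First layer: slow motion.** The designated gates $z_1,\dots,z_d$ compute $z_v+\eta F_v(z)$, clipped to $[0,1]$. One step changes a coordinate by at most $\eta d+\zeta\le2\eta d$. Over the whole run, each $z_v$ therefore varies by at most $\epsilon_0/(2d)$, and each $F_v$ by at most $\epsilon_0/2$.

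Suppose (A) fails. Then at time $t_*$ some $v$ has $F_v>\epsilon_0$ and $z_v<1-\epsilon_0$, or the symmetric violation occurs. In the first case, $F_v\ge\epsilon_0/2$ and $z_v\le1-\epsilon_0/2$ throughout the run. Thus
$$z_v(t)\ge z_v(t+1)+\eta\epsilon_0/2-\zeta\ge z_v(t+1)+1/R.$$
The second case gives the same motion in the opposite direction. In both cases, the points $z^k:=z(2(k+H)+2)$, $k\in I$, are pairwise at least $1/R$ apart in some coordinate.

**Second layer: rounding.** Let $\mathrm{st}$ be the continuous function that equals $\lfloor\cdot\rfloor$ outside the intervals $(l-1/p,l)$, $l\in\mathbb Z$, and is linear on them. For $\omega_1\in\{0,\dots,p-1\}$, gate $(v,\omega_1)$ computes $\mathrm{st}(Rz_v+\omega_1/p)/R$.

**Third layer: hashing.** Let $\Omega=\{0,\dots,p-1\}^4$. For $\omega\in\Omega$, let $f_\omega$ linearly interpolate the function on integers
$$S\mapsto\mathbf 1\big[(\omega_3S+\omega_4)\bmod p<p/q\big].$$
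It is 1-Lipschitz. Marker $\omega$ computes $f_\omega\big(R\sum_v(\omega_2^v\bmod p)\,y_{(v,\omega_1)}\big)$.

**Most markers are good.** Draw $\omega$ uniformly and define
$$Z^k_v=\lfloor Rz^k_v+\omega_1/p\rfloor,\qquad S^k=\sum_v(\omega_2^v\bmod p)Z^k_v,\qquad K=\{k\in I:f_\omega(S^k)=1\}.$$

For each $(v,k)$, at most one value of $\omega_1$ puts $Rz_v^k+\omega_1/p$ in an exceptional interval. So, except with probability $d|I|/p$, every $y_\omega(2(k+H))$ is within $(dpR+1)\zeta\le1/6$ of $f_\omega(S^k)$.

For each $\omega_1$, the vectors $Z^k\in\{0,\dots,R\}^d$ are distinct modulo $p$. Hence, for $k\ne k'$, the difference $S^k-S^{k'}$ is a nonzero polynomial in $\omega_2$ over $\mathbb F_p$ of degree at most $d$. Except with probability $d|I|^2/p$, the $S^k$ are therefore distinct modulo $p$. These two exceptional probabilities sum to at most $b$.

Given distinct $S^k$, the events $\{k\in K\}$ are pairwise independent over $(\omega_3,\omega_4)$, with a common probability in $[1/q,2/q]$. By Chebyshev's inequality, $K$ misses $\{0,\dots,T-1\}$ with probability at most $q/T=b$. Two elements of $K$ are closer than $M$ with probability at most $4|I|M/q^2\le12TM/q^2=b$. So $\omega$ is good with probability at least $1-3b$. ∎

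## D Proofs for Section 4.2

Here $V$ and $Q$ denote values in the core game, and $\hat V$ denotes values in the final game. Restarts are independent of play. Splitting a trajectory at its restarts gives, for every Markov policy,
$$\hat V^i_\sigma(s,t)=V^i_\sigma(s,t)+\xi\sum_{\tau\ge1}\gamma^\tau V^i_\sigma(\mathrm{Unif}_{\mathcal S},t+\tau).\tag{4}$$
The action values differ by the same term.

### D.1 Proof of Lemma 4.4

By (4) and linearity, it suffices to prove smoothness of the core game.

**Gate states.** The total reward is at most $4/\delta+2$, and the outgoing weight is at most $\delta/2$. So under any policy the welfare is at most
$$\frac{4/\delta+2}{1-\delta/2}\le\frac{4/\delta}{1-\delta}\le\frac8\delta.$$
The passive agent alone always gets at least $4/\delta$, which proves (1).

**Main states.** From a main state, the checks contribute welfare at most $(8/\delta)\sum_{m\ge0}\chi_m\le\delta b/2$. They contribute nothing if no hub remains, where the current state counts as remaining.

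Let $j_{m,i}$ be the probability that $\pi$ names $i$ at hub $m$. Let $a_{m,i}$ be the probability that $i$ works at $s_{\omega,m,i}$. Worker $i$'s value at a main state $s$ is its immediate reward plus
$$C_s\sum_{\text{remaining hubs }m}\frac{(1-j_{m,i})(b+a_{m,i})}n,$$
where $C_s\ge1$ is a power of $1/w$ that does not depend on the policy.

Let $\bar a_{m,i}$ refer to $\bar\pi$, and put $Y_m=\frac1n\sum_i(b+\bar a_{m,i})\ge b$. In units of $C_s$, stage $m$ contributes at most $Y_m$ to $V_{\bar\pi}(s)$. Since $\sum_ij_{m,i}\le1$, its contribution to the left side of (1) is at least
$$Y_m-2/n=Y_m-\delta b/2\ge(1-\delta)Y_m+\delta b/2.$$
The surplus $\delta b/2$ covers the checks. An immediate reward contributes equally to $V_{\bar\pi}(s)$ and to the left side of (1). This proves smoothness.

If nobody is named and everybody works, the welfare from $\mu$ is at least $L$. ∎

### D.2 Proof of Lemma 4.5

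All core welfare values are at most $W=2Lw^{-2L}+8/\delta$, whatever $\xi$ is. Fix $\xi=\min\{1/2,\,(1-\gamma)Lb/W\}$. By (4), restarts then add at most $Lb$ to the welfare.

**Step 1: local optimality.** The game is turn-based, so an agent can deviate at a single pair $(s,t)$ and leave play elsewhere unchanged. Each pair with $t\ge1$ is reached with probability at least $\xi/|\mathcal S|$, as is each start at $t=0$. By (4), advantages are the same in the two games. So at all these pairs with $t\le t_*$, the controlling agent $i$ satisfies
$$\max_aQ^i_\sigma(s,t,a)-V^i_\sigma(s,t)\le\epsilon_1:=\frac{\epsilon|\mathcal S|}{\xi\gamma^{t_*}}.\tag{5}$$
Below, $O(\cdot)$ hides constants that depend only on $\gamma$ and $\delta$.

**Step 2: the reporters run the network.** Let $y_h(t)$ be the mean of $\psi_h(x)$ under $\sigma_t$ at state $(h,e)$, where $e=t\bmod2$.

A reporter's value at any gate state is at most $2$. So for $h'\notin\Omega$, reporter $e$'s value at $(h',1-e)$ at time $t+1$ exceeds $y_{h'}(t+1)$ by an amount in $[0,8G\kappa]$. Write $A=A_h(y(t+1))$. By (2), the report $x$ at $(h,e)$ has action value
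$$\kappa\big[C-(x-A)^2+E(x)\big],\qquad0\le E(x)\le32G^2\kappa,$$
where $C$ does not depend on $x$. Comparing with the grid point nearest to $A$, inequality (5) gives
$$\mathbb E(x-A)^2\le\kappa^2+32G^2\kappa+\epsilon_1/\kappa.$$
Choose $\kappa$, and then $\epsilon$, inverse polynomial and small enough that the right side is at most $(\zeta/\Lambda)^2$. Then $y$ is a $\zeta$-run.

**Step 3: the referee tracks the delay.** Fix a good $\omega$ with its set $K$. At even times $t$, the referee's value at $(\omega,0)$ is exactly $y_\omega(t)$, because no gate state leads to a marker. All checks after the one of weight $\chi_m$ are worth at most $\sum_{m'>m}\chi_{m'}\le\chi_m/3$.

Consider a choice whose check has weight $\chi_m$ and arrives at time $2(k+H)$, with $k\in I$. It is worth at least $5\chi_m/6$ if $k\in K$, and at most $\chi_m/2$ otherwise.

At the start, $k=u$. So (5) shows that $u\in K$ with probability $1-O(\epsilon_1)$.

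Fix such a $u$. Hub $m$ is reached at time $2(m+u+\ell)$, where $0\le\ell<M$. The $m'$-th least significant digit of $\ell$ is the index of the worker who worked at stage $m'$, or zero if none did. The guess $\ell'$ gives $k=u+\ell-\ell'\in I$. Since $|\ell-\ell'|<M$, this lies in $K$ exactly when $\ell'=\ell$. So for every such $m$ and $\ell$, the referee names $J(\ell)$ with probability $1-O(\epsilon_1)$. This is the first worker who worked, if there is one.

**Step 4: the workers idle.** The factors $w^{-2m}$ cancel the weights along the main states. The workers therefore face an $L$-stage process. At each stage one of them is drawn uniformly and, unless named, receives $b+a$. Inequality (5) still holds in these units, since $w\le1$.

Suppose $u\in K$, nobody has worked yet, and worker $i$ acts at stage $m\le L-2n/b$.

- If it works, it is named at every later stage, except with probability $O(\epsilon_1)$. Its total is at most $b+1+O(\epsilon_1)$.
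- If it idles from now on, no digit of $\ell$ ever equals $i$. Its total is at least $b+(L-m)b/n-O(\epsilon_1)\ge b+2-O(\epsilon_1)$.

By (5) at the later stages, idling once and then following $\sigma$ is worse than idling forever by at most $L\epsilon_1$. So the action value of idling exceeds that of working by at least $1-O(\epsilon_1)$, and by (5) worker $i$ works with probability $O(\epsilon_1)$. By a union bound, nobody works in the first $L-2n/b$ stages, except with probability $O(\epsilon_1)$.

**Step 5: welfare.** Recall that $2n/b=Lb$. For good $\omega$ and small $\epsilon_1$,
$$V_\sigma(s_\omega)\le Lb+2n/b+\delta b/2+O(\epsilon_1)\le3Lb.$$
For every $\omega$, $V_\sigma(s_\omega)\le L(1+b)+\delta b/2\le2L$. Under (B), adding the restarts gives
$$\hat V_\sigma(\mu)\le3Lb+3b\cdot2L+Lb=10Lb.$$
The optimal welfare is at least $L$, so the POA is at most $10b$. ∎
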